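# Submodular Data Collection on Routing Trees under a Deadline: The Optimal Ratio for Forwarding and a Polylogarithmic Ratio for Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider maximizing a monotone submodular utility of the sensor data that reach the root of a given routing tree by a deadline, under 1-hop interference and with at most one packet per node. For raw data forwarding, Zheng and Shroff obtained 1/3 of the optimum, and 1/2 for additive utility. We obtain the best possible fraction, $1-1/e$, in expectation, and we solve the additive case exactly, both in polynomial time. For in-network aggregation, they gave a bi-criteria algorithm and conjectured that a polylogarithmic approximation is hard to achieve. For every fixed $\gamma>0$, we give a deterministic polynomial-time algorithm that meets the deadline and obtains an $\Omega(1/\log^{3+\gamma}n)$ fraction of the optimum on $n$-node trees. We also show that a fraction $\Omega(1/\log^{1-\epsilon}n)$ cannot be guaranteed in deterministic polynomial time unless NP has quasi-polynomial Las Vegas algorithms.**

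## I. Introduction

A sensor network usually reports its measurements to a sink along a routing tree. Neighboring links interfere, so a short deadline may leave time for only some of the measurements. Nearby sensors also tend to report overlapping information. The value of a set of measurements is therefore naturally modeled by a monotone submodular function, such as the number of targets observed.

Zheng and Shroff [21] formulated the resulting selection problem for two collection schemes. In *data forwarding*, each packet travels to the sink unchanged. Their main result is that the greedy algorithm then obtains $1/3$ of the optimal utility, and $1/2$ if the utility is additive.

In *data aggregation*, each node merges what it has received into one packet. For a tree of height $h_T$ and a deadline $D$, they obtain a fraction $1/(\min\{h_T,D\}+1)$, but the delay may exceed $D$ by a factor that is bounded by the maximum degree. Their variant that meets the deadline is compared only with the optimum for a possibly smaller deadline. They conjectured that a polylogarithmic approximation is hard to achieve.

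We work in the same model, with the utility given by a value oracle. Our contributions are the following.

- For forwarding, we give a randomized polynomial-time algorithm with expected ratio $1-1/e$, which is optimal. Deterministically, we obtain $1-1/e-\epsilon$ for every fixed $\epsilon>0$ (Proposition IV.2).
- We show that the feasible sets for forwarding are the common independent sets of two matroids. Additive utility can therefore be maximized exactly in polynomial time (Proposition IV.1).
- For aggregation and any fixed $\gamma>0$, we give a deterministic polynomial-time algorithm that meets the deadline and is within a factor $O(\min\{h_T,D,\log n\}^{3+\gamma})$ of the optimum for that same deadline (Proposition V.1). This provides the polylogarithmic approximation that was conjectured to be hard.
- Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, no deterministic polynomial-time algorithm approximates aggregation within a factor $O(\log^{1-\epsilon}n)$ (Proposition V.2).

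Section II discusses earlier work, and Section III fixes the model. Sections IV and V treat forwarding and aggregation, and Section VI concludes. Two longer proofs are in the appendix.

## II. Related Work

Florens, Franceschetti and McEliece [10] studied minimum-delay forwarding on trees, and Zheng and Shroff [21] corrected a step in their construction. The modified due dates in our proof of Lemma IV.1 are that corrected construction in reversed time. Revah, Segal and Yedidsion [16] minimize the number of late messages on a line. For aggregation with additive utility, Hariharan and Shroff [13] gave an exact dynamic program, which we use as a subroutine. Alinia, Hajiesmaili and Khonsari [1] study how to choose the aggregation tree. We know of no earlier improvement of the submodular guarantees in [21].

Under one matroid constraint, a monotone submodular function can be maximized within $1-1/e$ in expectation [5], and within $1-1/e-\epsilon$ deterministically [4]. For two matroids, local search gives $1/2-\epsilon$ [14]. We do better because our two matroids are very close to each other. The small loss that remains is removed by partial enumeration, in the manner of Sviridenko [19].

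Our aggregation algorithm belongs to the family of recursive greedy methods [6], [7], [8]. From Chekuri, Even and Kortsarz [7] we take the idea of combining depth $O(\log n/\log\log n)$ with polylogarithmically many calls per subtree. Geometrically decreasing thresholds are used as in [2]. The direct adaptation of recursive greedy mentioned in [21] takes time $O((\Delta_T!)^{h_T})$, where $\Delta_T$ is the maximum number of children.

There has been recent progress on submodular orienteering [17], including a polynomial-time logarithmic approximation [3]. Orienteering concerns a single walk with a length budget. An aggregation deadline instead constrains every root path and imposes a matching constraint at every node, and we know of no polynomial-size reduction to orienteering. Our lower bound starts from the hardness of the group Steiner problem [12].

## III. System Model and Problem Formulation

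Let $T$ be a tree on $n\ge2$ nodes, rooted at the sink $s_0$. The *level* $\ell(v)$ of a node is its distance from $s_0$. We write $T_v$ for the subtree of all descendants of $v$, including $v$, and $|T_v|$ for its number of nodes. If $v$ is a child of $s_0$, then $T_v$ is a *branch* and $v$ is its *head*.

Each sensor holds at most one packet. Time consists of slots $1,\dots,D$, and links are reliable. In one slot a node can send one packet to its parent. Links used in the same slot must have no common endpoint. Let $L_F(S)$ and $L_A(S)$ be the least number of slots needed to collect the data of $S$ by forwarding and by aggregation, respectively.

The utility $f$ is nondecreasing and submodular, satisfies $f(\emptyset)=0$, and is given by an exact value oracle. The sink and the nodes without packets contribute nothing to it. Put $f_A(X)=f(A\cup X)-f(A)$. This function is nondecreasing and submodular in $X$, and nonincreasing in $A$.

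**Problem 1:** Maximize $f(S)$ subject to $L_F(S)\le D$ (forwarding) or $L_A(S)\le D$ (aggregation).

We denote the optimal value by OPT. Nodes at level greater than $D$ are deleted, so the height becomes $h=\min\{h_T,D\}$. We assume $1\le D\le 3n$, since $3n$ slots suffice to collect everything. Logarithms are binary.

**Hardness of the problem:** As noted in [21], on a star Problem 1 is maximization under a cardinality constraint. For fixed $\epsilon>0$, a ratio of $1-1/e+\epsilon$ is therefore NP-hard to achieve [9]. It also requires exponentially many oracle queries, even for randomized algorithms [20].

## IV. Deadline Constrained Data Forwarding

We state the algorithm in Section IV-A, describe the feasible sets in Section IV-B, and prove the approximation ratio in Section IV-C.

### A. Sensor selection through one matroid

Let $V$ be the set of nodes with packets, and identify each such node with its packet. Count time backwards, so that *position* $t$ stands for arrival at the sink in slot $D+1-t$. Packet $a$ can take only positions up to its *due date*
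$$d(a)=D+1-\ell(a).$$

Partition the positive integers into *blocks* in two ways:
$$\mathcal P_0:\ \{1,2\},\{3,4\},\{5,6\},\dots\qquad\qquad \mathcal P_1:\ \{1\},\{2,3\},\{4,5\},\dots$$

**Definition IV.1.** *For $i\in\{0,1\}$, a set $S\subseteq V$ belongs to $\mathcal M_i$ if its packets can be assigned to blocks of $\mathcal P_i$ so that:*

1. *the block of each packet $a$ starts at a position at most $d(a)$;*
2. *no block receives more packets than it has positions;*
3. *packets in the same block come from different branches.*

Each $\mathcal M_i$ is a matroid. To see this, form a digraph in which a packet $a$ of branch $k$ points to a vertex $(k,J)$ for every block $J$ starting at or before $d(a)$. Let $(k,J)$ point to the positions in $J$. Then $S\in\mathcal M_i$ exactly when $S$ can be linked to positions by vertex-disjoint paths. Such a family is a gammoid, hence a matroid [18], and membership can be tested by maximum flow.

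We will see that the feasible sets are exactly those in $\mathcal M_0\cap\mathcal M_1$. Algorithm 1 guesses three packets, optimizes over $\mathcal M_0$ alone, and then repairs the result. It uses a subroutine $\mathcal A$ for monotone submodular maximization over one matroid.

---

**Algorithm 1** Utility maximization for data forwarding

Input: $T,f,D$; Output: $S^*\subseteq V$

1. Let $S^*$ be a best feasible set of at most three packets.
2. For each feasible $G$ with $|G|=3$:
   - (a) Let $V_G=\{a\in V\setminus G: f_G(\{a\})\le f(G)/3\}$.
   - (b) Run $\mathcal A$ on $f_G$ and the matroid $\{X\subseteq V_G: G\cup X\in\mathcal M_0\}$, obtaining $X$.
   - (c) Extend $G$ to a maximal subset $S$ of $G\cup X$ that belongs to $\mathcal M_1$.
   - (d) If $f(S)>f(S^*)$, set $S^*\leftarrow S$.
3. Return $S^*$.

---

### B. Structure of the feasible sets

A *valid sequence* for $S$ is an injective map $\pi$ with $\pi(a)\in\{1,\dots,d(a)\}$ for all $a\in S$, in which no two packets of one branch have consecutive positions. Let $n_k(x)$ be the number of packets of $S$ in branch $k$ with due date at most $x$.

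**Lemma IV.1.** *The following are equivalent for $S\subseteq V$.*

*(a) $L_F(S)\le D$.*

*(b) For every integer $t\ge0$ and all integers $j_k\ge0$, one for each branch,*
$$\sum_k n_k(t+2j_k)\le t+\sum_k j_k. \tag{IV.1}$$

*(c) $S$ has a valid sequence.*

The proof, which also constructs a schedule in polynomial time, is in the appendix. All thresholds in a single inequality (IV.1) have the same parity. The inequalities thus fall into two families, one for each matroid.

**Proposition IV.1.** *A set $S$ satisfies $L_F(S)\le D$ if and only if $S\in\mathcal M_0\cap\mathcal M_1$. Consequently, Problem 1 for forwarding with additive utility can be solved exactly in polynomial time.*

*Proof:* Given a valid sequence, assign each packet to the block containing its position. This shows that $S$ belongs to both matroids.

Conversely, let $S\in\mathcal M_0\cap\mathcal M_1$ and fix $t$ and $(j_k)$. Use the assignment for $\mathcal P_i$, where $i\equiv t \pmod 2$. The interval $[1,t]$ is a union of blocks, and $[t+1,t+2j_k]$ consists of $j_k$ blocks. Every packet counted by $n_k(t+2j_k)$ is assigned within these two intervals. The first interval receives at most $t$ packets in total. The second receives at most $j_k$ packets of branch $k$. Hence (IV.1) holds.

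The last assertion follows because weighted matroid intersection is solvable in polynomial time [18]. ■

### C. Analysis of Algorithm 1

The repair step discards at most one packet.

**Lemma IV.2.** *Let $G\subseteq Y$, where $G$ is feasible and $Y\in\mathcal M_0$. Let $S$ be maximal subject to $G\subseteq S\subseteq Y$ and $S\in\mathcal M_1$. Then $S$ is feasible and $|Y\setminus S|\le1$.*

*Proof:* Since $S\subseteq Y$, we have $S\in\mathcal M_0$, so $S$ is feasible by Proposition IV.1.

Take an assignment of $Y$ to $\mathcal P_0$ and process the blocks from left to right. If a block has one packet, put it in the second position. If it has two, their branches differ. Put first one whose branch differs from that of the packet in the preceding position, if there is such a packet.

Now no two packets of one branch are adjacent, and each packet $a$ has position at most $d(a)+1$. Delete the packet in position 1, if any, and move all other packets one position to the left. The result is a valid sequence.

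Thus $Y$ has rank at least $|Y|-1$ in $\mathcal M_1$. The set $S$ is a basis of $Y$ in this matroid, so $|S|\ge|Y|-1$. ■

**Proposition IV.2.** *If $\mathcal A$ has (expected) ratio $\alpha\le2/3$, then so does Algorithm 1. In particular, Problem 1 for forwarding has a randomized polynomial-time algorithm with expected utility at least $(1-1/e)\mathrm{OPT}$. For every fixed $\epsilon>0$, it has a deterministic polynomial-time algorithm with utility at least $(1-1/e-\epsilon)\mathrm{OPT}$.*

*Proof:* Let $O$ be optimal. If $|O|\le3$, Step 1 finds an optimal set. Otherwise choose $o_1,o_2,o_3\in O$ in turn, each with the largest marginal utility given the earlier ones, and let $G=\{o_1,o_2,o_3\}$.

For $a\in O\setminus G$, the value $f_G(\{a\})$ is at most each of these three marginal utilities, which sum to $f(G)$. Hence $O\setminus G\subseteq V_G$, and $O\setminus G$ is independent in the matroid of Step 2(b). It follows that $\mathbb E f_G(X)\ge\alpha(\mathrm{OPT}-f(G))$.

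By Lemma IV.2, the set $S$ is feasible and omits at most one element of $X$. That element lies in $V_G$, so omitting it costs at most $f(G)/3$. Therefore
$$\mathbb E f(S)\ \ge\ \tfrac23f(G)+\alpha\bigl(\mathrm{OPT}-f(G)\bigr)\ \ge\ \alpha\,\mathrm{OPT}.$$

The algorithm calls $\mathcal A$ at most $n^3$ times. Take for $\mathcal A$ the randomized $(1-1/e)$-approximation of [5] or the deterministic $(1-1/e-\epsilon)$-approximation of [4]. ■

By the hardness results in Section III, the constant $1-1/e$ cannot be increased.

## V. Deadline Constrained Data Aggregation

Section V-A describes schedules by node labels. Section V-B gives the algorithm, Section V-C analyzes it, and Section V-D states the lower bound.

### A. Schedules as lag assignments

**Definition V.1.** *A $(u,d)$-plan is a subtree $R$ of $T_u$ containing $u$, with an integer* lag *$\delta(v)$ for each $v\in R$, such that:*

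1. *$\delta(u)=0$, and the lag of a child is at least that of its parent;*
2. *siblings have distinct lags;*
3. *$\mathrm{dist}(u,v)+\delta(v)\le d$ for all $v\in R$.*

*Let $\mathcal F(u,d)$ be the family of node sets contained in some $(u,d)$-plan.*

**Lemma V.1.** *$L_A(S)\le D$ if and only if $S\in\mathcal F(s_0,D)$.*

*Proof:* Given a plan, let each of its nodes $v\ne s_0$ transmit in slot $t(v)=D+1-\ell(v)-\delta(v)\in[1,D]$. Children transmit before their parents, and siblings use different slots. This is a valid schedule.

Conversely, take a schedule and put $t(s_0)=D+1$. Working downwards, let $t(v)$ be the last slot before $t(\mathrm{parent}(v))$ in which $v$ transmits. Omit $T_v$ if there is no such slot. Every node whose data reach the sink is retained, and $\delta(v)=D+1-\ell(v)-t(v)$ defines a plan. ■

We use three consequences of the definition.

- **Monotonicity.** $\mathcal F(u,d)\subseteq\mathcal F(u,d+1)$.
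- **Composition.** The part of a plan inside $T_c$ becomes a $(c,\,d-\mathrm{dist}(u,c)-\delta(c))$-plan when $\delta(c)$ is subtracted from its lags. It can be replaced by any other such plan.
- **Path property.** The descendants of a node $v$ in a plan that have lag $\delta(v)$ form a path starting at $v$.

### B. A recursive algorithm

Fix an integer $r\ge1$ and set
$$H=\min\{h,\lceil\log_r n\rceil\},\qquad M=4H,\qquad \varepsilon=1/M,$$
with $H=h$ when $r=1$. The procedure $\mathrm{AGG}(u,d,A)$ approximately maximizes $f_A$ over $\mathcal F(u,d)$. We run $\mathrm{AGG}(s_0,D,\emptyset)$.

Within a call, let $U$ consist of the nodes of $T_u$ at distance at most $d$ from $u$. Define the *core*
$$K=\{u\}\cup\{v\in U:|T_v|>|T_u|/r\}.$$
It is a subtree with at most $r$ leaves. The *fringe* $C$ consists of the nodes $c\in U\setminus K$ whose parent $p(c)$ is in $K$. The subtrees $T_c$ for $c\in C$ are disjoint, and each has at most $|T_u|/r$ nodes. Put $d_c=d-\mathrm{dist}(u,c)$.

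The procedure builds a pool of candidate solutions for the fringe subtrees. Each candidate is valued relative to a set $B$ that contains the earlier candidates, so their values can be added. The pool must be rich enough to imitate any plan, yet its total utility must stay small. To balance these needs we keep a *bin* $Z(p,\delta)$ for each $p\in K$ and $1\le\delta\le d$. A bin is a list of at most $M$ fringe children of $p$. A node joins at most one bin and never leaves it.

Three more terms are needed.

- For a threshold $\theta$ and $\delta\le d_c$, the *test* $(c,\delta)$ computes $X=\mathrm{AGG}(c,d_c-\delta,B)$. It succeeds if $f_B(X)\ge\theta$. A test with $\delta>d_c$ fails without a call.
- A stored candidate is an *item* $(c,\delta,X)$, with $X\in\mathcal F(c,d_c-\delta)$ and a weight. Let $w(c,\delta)$ be the largest weight of an item $(c,\delta',X)$ with $\delta'\ge\delta$, or zero if there is none.
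- An *outline* is a $(u,d)$-plan contained in $K\cup C$. Its weight is the sum of $w(c,\delta(c))$ over its fringe nodes.

---

**Algorithm 2** $\mathrm{AGG}(u,d,A)$

Output: a set in $\mathcal F(u,d)$

1. Let $P$ maximize $f_A$ among paths from $u$ to nodes of $U$, and let $\mu=f_A(P)$. If $\mu=0$ or $U=\{u\}$, return $P$.
2. Set $B\leftarrow A\cup K$ and $\lambda(c)\leftarrow0$ for all $c\in C$. All bins are empty. Let $\theta_i=n\mu(1+\varepsilon)^{-i}$, and let $I$ be the least index with $\theta_I\le\varepsilon\mu/n$.
3. In *phase* $i=1,\dots,I$, use the threshold $\theta_i$ and take each $c\in C$ in turn. If the test $(c,\lambda(c)+1)$ succeeds:
   - (a) By bisection, find $\delta>\lambda(c)$ such that $(c,\delta)$ succeeds and $(c,\delta+1)$ fails. Set $\lambda(c)\leftarrow\delta$.
   - (b) Shrink the set found by the test $(c,\delta)$ to a minimal subset $X$ with $f_B(X)\ge\theta_i$.
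   - (c) If $c$ is in no bin and some $Z(p(c),\delta')$ with $1\le\delta'\le\delta$ is not full, append $c$ to one such bin.
   - (d) If $c$ is now in a bin, store $(c,\delta,X)$ with weight $\theta_i$ and set $B\leftarrow B\cup X$.
4. For each $c\in C$, compute $X=\mathrm{AGG}(c,d_c,B)$ and store $(c,0,X)$ with weight $f_B(X)$. Leave $B$ unchanged.
5. Find an outline of maximum weight $W$. For each of its fringe nodes $c$, take an item attaining $w(c,\delta(c))$, if there is one. Let $X^*$ be the union of their sets.
6. Return whichever of $P$ and $X^*$ has the larger value of $f_A$.

---

Bisection starts from the successful value $\lambda(c)+1$ and the failing value $d_c+1$, and it always keeps one value of each kind. It therefore does not require the outcomes of the tests to be monotone.

Step 5 is the dynamic program of [13]. Put $\mathrm{val}(c,\delta)=w(c,\delta)$ for $c\in C$. For $v\in K$, let $\mathrm{val}(v,\delta)$ be the maximum weight of a matching between the children of $v$ in $K\cup C$ and the lags $\delta,\dots,d-\mathrm{dist}(u,v)-1$, where the pair $(v',\delta')$ has weight $\mathrm{val}(v',\delta')$. Then $W=\mathrm{val}(u,0)$.

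### C. Analysis of Algorithm 2

A call is *$\beta$-good* if its output $X$ lies in $\mathcal F(u,d)$ and satisfies $f_A(Y)\le\beta f_A(X)$ for all $Y\in\mathcal F(u,d)$. Because $P$ is a candidate for the output, every call also satisfies
$$f_A(\{y\})\le f_A(X)\qquad\text{for all }y\in U. \tag{V.1}$$

In the next four lemmas we fix a call that gets past Step 1. We assume that all its recursive calls are $\beta$-good, where $\beta\ge1$.

**Lemma V.2.** *$X^*\in\mathcal F(u,d)$ and $f_A(X^*)\ge W$.*

*Proof:* Feasibility follows from monotonicity and composition. An item from Step 4 can be used only at lag 0. By the path property, at most one fringe node of an outline has lag 0, so at most one such item is used.

Add the sets of the chosen items in the order in which they were stored. When any of them was stored, $B$ contained $A$ and the sets of all earlier chosen items. By submodularity, each set therefore adds at least its weight. ■

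**Lemma V.3.** *Suppose that $\lambda(c)<\delta\le d_c$ at the end of phase $i$, where phase 0 means Step 2. From then on, every $Y\in\mathcal F(c,d_c-\delta)$ satisfies $f_B(Y)\le\beta\theta_i$, and $f_B(\{y\})\le\theta_i$ for all $y\in Y$.*

*Proof:* For $i=0$, we have $f_B(Y)\le f_A(U)\le n\mu=\theta_0$.

For $i\ge1$, the test $(c,\lambda(c)+1)$ failed in phase $i$, so its call returned a set of value less than $\theta_i$. By monotonicity, $Y$ was feasible for that call. The two bounds held at that moment by $\beta$-goodness and (V.1). They persist as $B$ grows. ■

The next lemma bounds the utility of the pool.

**Lemma V.4.** *The final set $B$ satisfies $f_A(B)\le r\mu+3rM(M+1)W$.*

*Proof:* The core is the union of at most $r$ paths from $u$, so $f_A(K)\le r\mu$.

Consider an item $(c,\delta,X)$ stored in phase $i$, and let $y\in X$. The lag $\delta$ exceeds the value of $\lambda(c)$ at the end of phase $i-1$. Minimality of $X$ and Lemma V.3 show that, just before $X$ is added to $B$,
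$$f_B(X)\le f_B(X\setminus\{y\})+f_B(\{y\})\le\theta_i+\theta_{i-1}\le3\theta_i .$$

For a node $c$ in a bin, let $\phi(c)$ be the threshold of the phase in which it joined. Step 3 stores at most one item for $c$ per phase. These items have total weight at most $\phi(c)\sum_{j\ge0}(1+\varepsilon)^{-j}=(M+1)\phi(c)$. It remains to show that $\sum_c\phi(c)\le rMW$.

Take one of the paths covering $K$ and an index $m\in\{1,\dots,M\}$. Give all nodes of the path lag 0. For each node $p$ on it and each $\delta\ge1$, add the $m$-th member of $Z(p,\delta)$, if there is one, with lag $\delta$. This is an outline. A member $c$ of $Z(p,\delta)$ has $w(c,\delta)\ge\phi(c)$, because of the item stored when it joined. There are at most $rM$ such outlines, and together they contain every member of every bin. ■

Now fix any $(u,d)$-plan $(R^*,\delta^*)$, and let $C^*=C\cap R^*$. For $c\in C^*$ define
$$\psi(c)=\begin{cases}w(c,0)&\text{if }\delta^*(c)=0,\\ \theta_i&\text{if }\delta^*(c)\ge1\text{ and }\lambda(c)\ge\delta^*(c)\text{ first holds in phase }i,\\ 0&\text{otherwise.}\end{cases}$$
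The pool imitates this plan with almost no loss.

**Lemma V.5.** *$W\ge(1-\varepsilon)\sum_{c\in C^*}\psi(c)$.*

*Proof:* Call $c\in C^*$ *missed* if the second case applies and no item was stored for $c$ in that phase $i$. Every other $c\in C^*$ has $w(c,\delta^*(c))\ge\psi(c)$.

If $c$ is missed, then the bin $Z(p(c),\delta^*(c))$ was already full at its turn in phase $i$. Each of the $M$ members $c'$ of this bin joined no later than phase $i$, so $w(c',\delta^*(c))\ge\theta_i=\psi(c)$. Distinct missed nodes correspond to distinct bins, since siblings have distinct lags.

Choose $m\in\{1,\dots,M\}$ uniformly at random. The *substitute* of a missed node is the $m$-th member of its corresponding bin. The substitutes are distinct because the bins are disjoint.

Restrict the plan to $K\cup C$, and delete all missed nodes and all substitutes. Then insert each substitute with the lag of the missed sibling that it replaces. The result is an outline.

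Each missed node $c$ is replaced by a node contributing at least $\psi(c)$. Any other node of $C^*$ is deleted with probability at most $1/M$, since it occupies at most one place in one bin. The expected weight of the outline is thus at least $(1-\varepsilon)\sum_{c}\psi(c)$. ■

**Proposition V.1.** *Algorithm 2 deterministically returns a set $S$ with*
$$L_A(S)\le D\qquad\text{and}\qquad f(S)\ge\frac{\mathrm{OPT}}{113\,rH^3},$$
*in time $n^{O(1)}\bigl(O(H\log^2n)\bigr)^H$. In particular, for every fixed $\gamma\in(0,1]$, Problem 1 for aggregation can be approximated within a factor*
$$O\bigl(\min\{h_T,D,\log n\}^{3+\gamma}\bigr)$$
*in time $n^{O(1/\gamma)}$, without exceeding the deadline.*

*Proof:* Consider the call and the plan fixed above, with $B$ at its final value. For $c\in C^*$, the set $Y_c=R^*\cap T_c$ lies in $\mathcal F(c,d_c-\delta^*(c))$. We claim that
$$f_B(Y_c)\le\beta\bigl((1+\varepsilon)\psi(c)+\theta_I\bigr).$$
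In the first case of the definition of $\psi$, this follows from Step 4. In the second it follows from Lemma V.3 for phase $i-1$, and in the third from Lemma V.3 for phase $I$.

The nodes of $R^*$ outside the sets $Y_c$ lie in $K\subseteq B$. Hence, by Lemmas V.4 and V.5,
$$f_A(R^*)\le f_A(B)+\sum_{c\in C^*}f_B(Y_c)\le r\mu+3rM(M+1)W+\beta\,\frac{1+\varepsilon}{1-\varepsilon}\,W+\beta\varepsilon\mu .$$
By Lemma V.2, the output is feasible and has value at least $\max\{\mu,W\}$. Since $M\ge4$, we have $1+3M(M+1)\le4M^2$ and $\frac{1+\varepsilon}{1-\varepsilon}+\varepsilon\le1+4\varepsilon$. The call is therefore $\beta'$-good for
$$\beta'=(1+1/H)\beta+64rH^2 .$$

A call that returns in Step 1 is 1-good. At recursion depth $H$, the node $u$ has level at least $H$ and $|T_u|\le n/r^H$. By the choice of $H$ it is a leaf, so the call returns in Step 1. Applying the recurrence $H$ times, starting from 1, gives a factor of at most
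$$e+64(e-1)rH^3\le113\,rH^3.$$

There are $I=O(H\log n)$ phases, and each makes $O(\log n)$ tests per fringe node. A call thus makes at most $Q=O(H\log^2n)$ recursive calls per fringe node. The fringe subtrees are disjoint, so the sum of $|T_u|$ over all calls at depth $j$ is at most $nQ^j$. All other work in a call is polynomial. This proves the time bound.

Finally, let $\eta=\min\{h,\log n\}$ and $r=\lceil\eta^\gamma\rceil$. Then $H\le\lceil\eta\rceil$, so the factor is $O(\eta^{3+\gamma})$ and $Q=O(\log^3n)$. If $\eta\le\sqrt{\log n}$, then $Q^H=n^{O(1)}$. Otherwise $H\le1+2\log n/(\gamma\log\log n)$, and $Q^H=n^{O(1/\gamma)}$. ■

*Remark:* On shallow trees, the utility factor $h+1$ of the bi-criteria algorithm in [21] is smaller than ours. That algorithm, however, may exceed the deadline.

### D. Hardness of approximation

Some polylogarithmic loss is necessary.

**Proposition V.2.** *Fix $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, no deterministic polynomial-time algorithm approximates Problem 1 for aggregation within a factor $O(\log^{1-\epsilon}n)$. This holds even if $f$ counts covered targets and each sensor covers at most one target.*

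The proof is in the appendix. It encodes the choices of a group Steiner solution by nested paths. Many copies of the targets ensure that a schedule gains little by deviating from the intended order of transmissions.

## VI. Conclusion

On a given routing tree under 1-hop interference, the optimal approximation ratio for deadline constrained forwarding is $1-1/e$, and the additive case is solvable in polynomial time. Aggregation admits a polylogarithmic approximation that meets the deadline. Under the complexity assumption of Proposition V.2, the best exponent of $\log n$ for deterministic polynomial-time algorithms lies between 1 and 3. We leave its exact value open.

## VII. Appendix

### A. Proof of Lemma IV.1

**(a) implies (b).** Fix a schedule and the numbers $t$ and $j_k$. Consider the packets counted on the left of (IV.1). At most $t$ of them reach the sink after slot $D-t$. Let $x_k$ be the number of counted packets of branch $k$ that arrive by slot $D-t$. It suffices to show that $x_k\le j_k$.

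Each of these $x_k$ packets has level at least $D-t-2j_k+1$. Suppose first that the head's own packet is not among them. The head must receive each of them, no earlier than slot $D-t-2j_k$, and send it by slot $D-t$. These operations take distinct slots, so $2x_k\le2j_k+1$.

If the head's own packet is among them, then its level 1 gives $D-t\le2j_k$. The head needs $2x_k-1$ slots in $[1,D-t]$, so again $2x_k\le2j_k+1$.

**(b) implies (c).** Within each branch, sort the due dates of $S$ as $d_1\le\dots\le d_m$. Define modified due dates
$$d_i'=\min_{0\le j\le m-i}(d_{i+j}-2j).$$
Then $d_i'\le d_i$ and $d_i'\le d_{i+1}'-2$.

Suppose that exactly $i\ge1$ packets of branch $k$ have $d'\le t$. Then $d_{i+j}\le t+2j$ for some $j$, and so $i\le n_k(t+2j)-j$. For $i=0$ this inequality holds with $j=0$. Summing over the branches and using (IV.1), we find that at most $t$ packets have $d'\le t$, for every $t\ge0$. In particular, all modified due dates are positive.

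Fill the positions $1,2,\dots$ in order. An unplaced packet is *eligible* unless the preceding position holds a packet of its branch. Place an eligible packet with the smallest $d'$, and leave the position empty if none is eligible. The packets of each branch are then placed in increasing order of $d'$.

Suppose that some packet is *late*, that is, placed after its modified due date. Choose a late packet $a$ for which $t=d'(a)$ is smallest. Positions $1,\dots,t$ cannot all hold packets with $d'\le t$, since together with $a$ there would be $t+1$ such packets. Let $s\le t$ be the last position that is empty or holds a packet with $d'>t$.

At step $s$, every unplaced packet with $d'\le t$, including $a$, was ineligible. All these packets, and the one in position $s-1$, therefore belong to the branch of $a$. Hence a packet $a'$ of this branch occupies position $t$ if $s<t$, and position $t-1$ if $s=t$. It precedes $a$, so $d'(a')\le t-2$. Thus $a'$ is late, contradicting the choice of $a$.

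**(c) implies (a).** For $i=\ell(a),\dots,1$, send packet $a$ from level $i$ to level $i-1$ in slot $D+2-\pi(a)-i$. These slots are consecutive and lie in $[1,D]$.

Suppose that packets $a\ne a'$ are sent in the same slot, from levels $i$ and $i'$. Then $|i-i'|=|\pi(a)-\pi(a')|$. If the packets are in the same branch, this difference is at least 2, so the two links are disjoint. If they are in different branches, the links could meet only at the sink. That would require $i=i'=1$, which is impossible because $\pi$ is injective. ■

### B. Proof of Proposition V.2

In the group Steiner problem on trees, we are given a rooted tree with nonnegative edge costs and a family of vertex sets called groups. We seek a cheapest subtree that contains the root and meets every group.

Halperin and Krauthgamer [12] proved that, for every fixed $\epsilon'>0$, instances of size $m$ cannot be approximated within $\log^{2-\epsilon'}m$ unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$. Their reduction takes quasi-polynomial time and excludes quasi-polynomial-time algorithms as well. We build such an algorithm from an $O(\log^{1-\epsilon}n)$-approximation for aggregation. Throughout, $m$ is sufficiently large.

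**Normalizing the instance.** At a constant-factor loss, we may assume that each vertex has at most two children, all leaves have the same depth $H=\Theta(\log m)$, and the groups are disjoint sets of leaves. Height reductions of this kind are known [7], and the rounding along paths used below also appears in [15]. We include the argument for completeness.

Decompose the tree into heavy paths, so that each root path meets $O(\log m)$ of them. On a heavy path with top vertex $t$, classify the other vertices by their cost distance from $t$, rounded up to a power of two. Distance zero forms its own class.

Replace the path by a star centered at $t$, with one vertex per class, joined to $t$ at the rounded distance. A class inherits the groups and the off-path children of its members. A prefix of the path with cost $x$ corresponds to star edges of total cost at most $4x$. Conversely, each star edge pays for a prefix containing its class. The height is now $O(\log m)$.

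Next, move each group membership to a new leaf attached at zero cost. Let $n_v$ be the number of leaves below $v$. By Kraft's inequality, we can join $v$ to its children through a binary tree in which child $c$ has depth at most $2+\log(n_v/n_c)$. The last edge to $c$ carries the original cost, and the other new edges are free. The logarithms telescope, so the height remains $O(\log m)$. Finally, pad with free edges to a common depth $H\ge\log m$.

**States and selections.** We may assume that the optimal cost is positive. Guess a number $B$ between the optimal cost and twice that cost. We work in rounds. Suppose that $k$ groups are still uncovered. Give each edge a *price* equal to $k/B$ times its cost.

A *budget* is a number $(1+1/H)^i$, with $i\ge0$ an integer, that is at most $b_0$. Here $b_0$ is the least such power that is at least $2k(1+1/H)^H$, so $b_0\le11k$.

A *state* is a pair $(v,b)$ of a vertex and a budget. An *option* for $(v,b)$ is a nonempty set of states $(c,b_c)$, for distinct children $c$ of $v$, such that
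$$\sum_c\bigl(\mathrm{price}(vc)+b_c\bigr)\le b .$$
There are $O(H^2)$ budgets, and hence $O(H^4)$ options per state.

A *selection* starts at $(\mathrm{root},b_0)$, chooses at most one option at each state it reaches, and continues to the states of that option. By induction, its edges have total price at most $b_0$. They therefore cost at most $11B$.

Some selection meets all $k$ groups. To see this, prune an optimal tree to one leaf per uncovered group. Give each leaf budget 1. Working upwards, give each inner vertex the least power of $1+1/H$ for which its children form an option. The edge prices and the leaf budgets sum to at most $2k$, and each level loses a factor of at most $1+1/H$ to rounding. Thus $b_0$ suffices at the root.

**The sensor network.** We unfold the states into a tree, as is done for Steiner problems in [11]. Let $q=H^4$. The network contains *choice nodes* labeled $(v,b,\omega)$. Here $(v,b)$ is a state, and $\omega$ is a word over $\{1,\dots,q\}$ whose length is the depth of $v$. The sink is the choice node labeled by $(\mathrm{root},b_0)$ and the empty word.

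For each option of $(v,b)$, attach to the choice node a downward path, called a *spine*, with $q$ nodes for each state in the option. Give each spine node one additional child, which is a new choice node. These *successors* carry the labels $(c,b_c,\omega i)$, for $(c,b_c)$ in the option and $1\le i\le q$.

If $v$ is a leaf, its choice nodes have level at most $H(2q+1)$. Extend each of them by a path to level $L=H(2q+1)+1$, and call the end of this path a *terminal*. If $v$ belongs to an uncovered group $g$, the terminal covers the target $(g,\omega)$. No other node covers a target.

Let $f$ count the covered targets, and set $D=L+H$. A terminal in a plan then has lag at most $H$. The network has $n=2^{O(H\log H)}$ nodes.

We claim that $\mathrm{OPT}\ge kq^H$. For every word, follow a selection that meets all $k$ groups. Give each chosen spine the lag of its choice node, and give its successors a lag greater by one. Give the final paths lag $H$. This is a plan, and it covers all $kq^H$ targets.

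**Recovering a selection.** Consider any plan. The root path of one of its terminals has $H$ *stages*. Each stage goes from a choice node $x$, through the first node $y$ of a spine, to a successor $x'$. Put
$$\sigma=\delta(y)-\delta(x)\ge0,\qquad \tau=\delta(x')-\delta(y)\ge0 .$$
The sum of $\sigma+\tau$ over the stages is at most $H$. Call the terminal *regular* if $\tau\ge1$ in every stage. In that case $\sigma=0$ in every stage.

Distinct spines at a choice node have distinct values of $\sigma$, so at most one has $\sigma=0$. For each fixed word $\omega$, the regular terminals with word $\omega$ therefore correspond to leaves of a single selection.

We now count the irregular terminals. Let $z=H+1$. For a choice node $x$ of the plan with label $(v,b,\omega)$, define
$$\Phi(x)=b\,z^{|\omega|-\delta(x)}.$$
Then $\Phi(s_0)=b_0$, and the last choice node above any terminal of the plan has $\Phi\ge1$. A successor $x'$ of $x$ with budget $b'$ has
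$$\Phi(x')=\Phi(x)\,(b'/b)\,z^{1-\sigma-\tau}.$$

On one spine, the budgets of the successors sum to at most $qb$. The successors with $\tau\ge1$ thus have total potential at most $qz^{-\sigma}\Phi(x)$. By the path property, at most one successor has $\tau=0$, and its potential is at most $z\cdot z^{-\sigma}\Phi(x)$. Over all spines at $x$, the factors $z^{-\sigma}$ sum to at most $z/(z-1)=1+1/H$.

Fix $J\subseteq\{1,\dots,H\}$ and apply these bounds stage by stage. At most $e\,b_0z^{|J|}q^{H-|J|}$ terminals have $\tau=0$ in exactly the stages in $J$. Summing over nonempty $J$, the number of irregular terminals is at most
$$e\,b_0\,q^H\bigl((1+z/q)^H-1\bigr)=O\bigl(kq^H/H^2\bigr).$$

**Completing the reduction.** On this network, the assumed algorithm has factor $O((H\log H)^{1-\epsilon})$, which is at most $\rho=H^{1-\epsilon/2}$. Its output covers at least $kq^H/\rho$ targets. A plan containing the output can be found in time polynomial in $n$, by applying the dynamic program of [13] with unit weights on the output nodes.

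The irregular terminals of this plan cover at most $kq^H/(2\rho)$ targets. Hence, for some word $\omega$, the regular terminals with that word meet at least $k/(2\rho)$ uncovered groups. We buy the corresponding subtree, at cost at most $11B$.

After $O(\rho\log m)$ rounds, every group is covered. The total cost is $O(\log^{2-\epsilon/2}m)$ times the optimum, and the running time is $m^{O(\log\log m)}$. By [12], this implies $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$. ■

## References

[1] B. Alinia, M. H. Hajiesmaili, and A. Khonsari. On the Construction of Maximum-Quality Aggregation Trees in Deadline-Constrained WSNs. In *Proc. of IEEE INFOCOM*, 2015.

[2] A. Badanidiyuru and J. Vondrák. Fast Algorithms for Maximizing Submodular Functions. In *Proc. of SODA*, 2014.

[3] A. Belgi and Z. Nutov. Group Steiner Tree and Directed Submodular Orienteering. arXiv:2612.31745, 2026.

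[4] N. Buchbinder and M. Feldman. Deterministic Algorithm and Faster Algorithm for Submodular Maximization Subject to a Matroid Constraint. In *Proc. of FOCS*, 2024.

[5] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a Monotone Submodular Function Subject to a Matroid Constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

[6] G. Calinescu and A. Zelikovsky. The Polymatroid Steiner Problems. *Journal of Combinatorial Optimization*, 9(3):281–294, 2005.

[7] C. Chekuri, G. Even, and G. Kortsarz. A Greedy Approximation Algorithm for the Group Steiner Problem. *Discrete Applied Mathematics*, 154:15–34, 2006.

[8] C. Chekuri and M. Pál. A Recursive Greedy Algorithm for Walks in Directed Graphs. In *Proc. of FOCS*, 2005.

[9] U. Feige. A Threshold of $\ln n$ for Approximating Set Cover. *Journal of the ACM*, 45(4):634–652, 1998.

[10] C. Florens, M. Franceschetti, and R. J. McEliece. Lower Bounds on Data Collection Time in Sensory Networks. *IEEE Journal on Selected Areas in Communications*, 22(6):1110–1120, 2004.

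[11] F. Grandoni, B. Laekhanukit, and S. Li. $O(\log^2k/\log\log k)$-Approximation Algorithm for Directed Steiner Tree: A Tight Quasi-Polynomial-Time Algorithm. In *Proc. of STOC*, 2019.

[12] E. Halperin and R. Krauthgamer. Polylogarithmic Inapproximability. In *Proc. of STOC*, pages 585–594, 2003.

[13] S. Hariharan and N. B. Shroff. Maximizing Aggregated Revenue in Sensor Networks under Deadline Constraints. In *Proc. of IEEE CDC*, 2009.

[14] J. Lee, M. Sviridenko, and J. Vondrák. Submodular Maximization over Multiple Matroids via Generalized Exchange Properties. *Mathematics of Operations Research*, 35(4):795–806, 2010.

[15] T. Lu, R. Ren, and S. Liu. Capacitated Multi-Level Aggregation with Maximum Delay. arXiv:2610.26497, 2026.

[16] Y. Revah, M. Segal, and L. Yedidsion. Real-Time Data Gathering in Sensor Networks. *Discrete Applied Mathematics*, 158, 2010.

[17] L. Rohwedder and R. Zenklusen. Strong and Compact Policies for Submodular Markov Decision Processes via LP-Based Submodular Orienteering. arXiv:2609.15539, 2026.

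[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*, Chapters 39 and 41. Springer, 2003.

[19] M. Sviridenko. A Note on Maximizing a Submodular Set Function Subject to a Knapsack Constraint. *Operations Research Letters*, 32(1):41–43, 2004.

[20] J. Vondrák. Symmetry and Approximability of Submodular Maximization Problems. *SIAM Journal on Computing*, 42(1):265–304, 2013.

[21] Z. Zheng and N. B. Shroff. Submodular Utility Maximization for Deadline Constrained Data Collection in Sensor Networks. *IEEE Transactions on Automatic Control*, 59(9), 2014.
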